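# Stable Token Prices from a Fixed Supply under Bounded Transitory Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-token proof-of-stake model of Kiayias, Lazos and Penna, the fee token is kept stable by issuing it in step with the value of the service, which an oracle reports one round ahead. We ask whether its price can be stable when its total supply never changes and the system observes only its own ledger.

We give a mechanism that pays interest on unspent fee tokens out of the fees and leaves the remainder to the validators. The interest rate is set by small bets that users place on future fee volume. Players are risk-neutral price takers who do not collude, and their discount factor $\delta$ is known. We assume that the service value is bounded away from zero and infinity and stays within known factors $\alpha\le 1\le\beta$ of its expected long-run average, where $\beta/\alpha<1/(1-\delta)$.

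Under these assumptions we determine all equilibrium prices of the fee token. The price is **exactly constant in every equilibrium**, both in the deterministic model and when the service value is stationary and ergodic. More generally, whenever the long-run average exists, the price is proportional to its conditional expectation. This dependence is forced on every oracle-free mechanism with the same stability guarantee. The constant $1/(1-\delta)$ is optimal among oracle-free mechanisms whose payments to a user do not depend on her own fees. A single token with fixed supply and proportional staking rewards tolerates only a factor $n/(n-\delta)$, where $n$ is the number of validators.

## 1 Introduction

A blockchain that charges fees in its own token exposes its users to the price of that token. When the service becomes more valuable, more money competes for the tokens, and the usual remedy is to issue more of them. Kiayias, Lazos and Penna (2024), henceforth KLP, develop this remedy into a policy called *quantitative rewarding*. With one token for staking and another for fees, their policy supports a stable fee token without buybacks, provided that the system knows the next round's service value. They regard a proxy for this value as essential, and they leave open how to build one that players will not manipulate.

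A designer may well want three further properties.

1. **Fixed supply.** No token is minted or burned, and the system never trades against fiat money.
2. **No oracle.** The system observes holdings, fees and messages. It observes neither the service value nor any price.
3. **Stability in every equilibrium.** The price does not depend on the players coordinating on the equilibrium that the designer prefers.

The first property seems to exclude stability: if users spend a fixed stock of tokens in every round, its price is proportional to the service value. The KLP model, however, has a second regime, in which users leave some tokens unspent. There the price must grow at the risk-free rate, which is the case $\gamma=\delta$ excluded by their Definition 2. We ask whether this regime can deliver all three properties once unspent tokens earn interest.

### 1.1 Main contributions

We add uncertainty to the two-token model and study the following policy.

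> **Savings mechanism.** The fees of each round first pay interest on the fee tokens left unspent. Validators share the rest in proportion to their stake.

Tokens move into savings when demand is low and back when it is high. If the interest rate is the risk-free rate, a stable equilibrium is easy to find. But there are then many other equilibria, in which the price wanders even though the service value is constant. Our main task is to remove those without disturbing the stable one, and without observing the price.

Throughout, players are risk-neutral price takers who deviate individually, and the service value lies between two positive constants.

- *Approximate stability* (Theorem 1). Suppose that the service value varies by a factor of at most $1/(1-\delta)$. Any fixed rate below the risk-free rate makes the price unique. If the service value returns near its peak in bounded expected time, a rate close to the risk-free rate makes the price nearly constant.

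- *Exact stability* (Theorem 2 and Corollary 1, our main result). Suppose that the service value stays within factors $\alpha,\beta$ of its expected long-run average, with $\beta/\alpha<1/(1-\delta)$. We let users' bets determine the rate and find all equilibrium prices. The price is constant in every equilibrium if the model is deterministic, as in KLP, or if the time averages of the service value converge to a constant. The mechanism needs no distribution and no rate of convergence. Players may manipulate every statistic it uses.

- *Limits* (Theorems 3 and 4). News about the long-run average does move our price. Every oracle-free mechanism with the same stability guarantee responds to such news in exactly the same way. Moreover, $1/(1-\delta)$ cannot be increased, even with minting and burning, as long as a user's payments from the system do not depend on her own fees.

- *The second token* (Theorem 5). With a single token of fixed supply and proportional staking rewards, a stable price confines the service value to a range of ratio $n/(n-\delta)$, even with an oracle.

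For daily rounds and a yearly rate of 5%, the constant $1/(1-\delta)$ is about $7{,}500$. With $100$ validators, $n/(n-\delta)$ is about $1.01$.

**Related work.** The closest work is KLP, which builds on Häfner (2023). KLP construct one stable equilibrium, using an oracle and a variable supply, with no restriction on the ratio between service values. We obtain stability in all equilibria without either tool. In exchange we need such a restriction and two new instruments, interest and bets.

Giving money the risk-free return is the rule of Friedman (1969). Kiayias, Lazos and Schlegel (2023) study it for tokens, through supply changes and in steady states. The indeterminacy that it causes is classical (Sargent and Wallace, 1985; Woodford, 1994). Hall and Reis (2016) obtain a unique price level by indexing interest to the observed price level, which in our setting would be an oracle. We borrow the idea of selecting equilibria by off-path policy changes (Atkeson, Chari and Kehoe, 2010) and that of guiding policy by bets on nominal spending (Sumner, 1989). The recursion in Theorem 1 is of the kind found in storage and cash-in-advance models (Samuelson, 1971; Svensson, 1985).

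Among cryptocurrency designs, Sams (2014) lets a second token absorb demand shocks by adjusting supply, and Buterin (2014) estimates prices from on-chain statistics. Molinet and Filos-Ratsikas (2026) analyze backed stablecoins that observe the price of their backing. Penna and Schneider (2026) study validator rewards under uncertainty with an exogenous price. We know of no earlier mechanism with the three properties above.

## 2 Model description and notation

There are $m\ge2$ users and $n\ge2$ validators. The risk-free rate is $r>0$, and $\delta=1/(1+r)$. Token $\mathbf A$ is used for staking and token $\mathbf B$ for fees.

An *environment* is a probability space with a filtration $(\mathcal F_t)_{t\ge0}$ that generates its $\sigma$-field, together with an adapted service value $S_t$. The filtration is the players' common information. It may contain advance news and irrelevant signals. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and relations between random variables hold almost surely. The environment is *deterministic* if every $\mathcal F_t$ is trivial.

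| Symbol | Meaning in round $t$ |
|---|---|
| $P_t,\ Q_t$ | fiat prices of $\mathbf B$ and $\mathbf A$ |
| $z^B_{p,t},\ z^A_{p,t}$ | opening balances of player $p$ |
| $D_t=\sum_p z^B_{p,t}$ | circulating supply of $\mathbf B$ |
| $u_{p,t}$ and $F_t=\sum_p u_{p,t}$ | fee paid by $p$ (zero for validators), and total fees |
| $y_{p,t}$ | idle (unspent) tokens $\mathbf B$ of $p$ |
| $a_{p,t}$ | tokens $\mathbf A$ of $p$, staked if $p$ is a validator |
| $\sigma_t=\frac{m-1}{m}S_t$ | rescaled service value |
| $\Pi_t=\mathbb E_t\sum_{k\ge0}\delta^k\sigma_{t+k}$ | its present value |
| $\langle x\rangle_t=\frac1{t+1}\sum_{k=0}^t x_k$ | time average of a sequence $x$ |

**Subround I (buy or sell).** The players learn $\mathcal F_t$ and trade at prices $P_t,Q_t$. Player $p$ ends with $a_{p,t}$ tokens $\mathbf A$ and $u_{p,t}+y_{p,t}$ tokens $\mathbf B$, where all three quantities are nonnegative.

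**Subround II (pay & stake).** User $i$ pays $u_{i,t}$ and receives service worth $S_tu_{i,t}/F_t$, with $0/0=0$. Players may send messages. The system then computes the next opening balances.

The utility of $p$ in round $t$ is

$$U_{p,t}=S_t\frac{u_{p,t}}{F_t}+P_t\,(z^B_{p,t}-u_{p,t}-y_{p,t})+Q_t\,(z^A_{p,t}-a_{p,t}).\tag{1}$$

This is the KLP two-token model with the boundary between rounds shifted: our $S_t$ is their $\delta g(n)S^{(t+1)}$. We omit the validators' operating cost, which in that model does not depend on their actions.

**Definition 1 (mechanism).** A *mechanism* fixes initial balances, countable message sets, and measurable rules that map the history of holdings, fees and messages to nonnegative balances. In each round the balances are bounded whenever past holdings and fees are. A mechanism is *fee-neutral* if the balances of each user do not depend on her own fees.

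Mechanisms in this sense have no oracle.

**Definition 2 (equilibrium).** A *strategy* is an adapted sequence of holdings, fees and messages, with holdings and fees bounded in each round. An *equilibrium* consists of strategies and positive, adapted, integrable prices such that:

1. Both markets clear: $\sum_p(u_{p,t}+y_{p,t})=D_t$ and $\sum_pa_{p,t}=\sum_pz^A_{p,t}$.
2. For every $p$, the series $\sum_t\delta^t\,\mathbb E\,U_{p,t}$ converges. Given the prices and the others' strategies, no strategy of $p$ gives its partial sums a larger limit superior.

The first condition is the tight no-buyback condition of KLP. As in their analysis, a deviating player takes prices and the others' holdings as given. We do not assume symmetry.

**Assumption 1 (bounded service value).** There are constants with $0<\sigma_{\min}\le\sigma_t\le\sigma_{\max}$ for all $t$.

This assumption holds throughout. The mechanism does not know the two constants. Put

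$$\underline L=\liminf_t\langle\sigma\rangle_t,\qquad \overline L=\limsup_t\langle\sigma\rangle_t .$$

**Definition 3 (bounded transitory shocks).** For $0<\alpha\le1\le\beta$, an environment is *$(\alpha,\beta)$-bounded* if

$$\alpha\,\mathbb E_t\overline L\le\sigma_t\le\beta\,\mathbb E_t\underline L\qquad\text{for all }t.\tag{2}$$

**Remark 1.** Every environment with $\sigma_{\max}/\sigma_{\min}\le K$ is $(1/K,K)$-bounded. For a stationary ergodic service value, (2) says that it stays between $\alpha$ and $\beta$ times its mean. When $\underline L=\overline L$, the martingale $\mathbb E_t\overline L$ is the permanent component of $\sigma$, in the spirit of Beveridge and Nelson (1981).

## 3 Two-token mechanisms with fixed supply

### 3.1 Analysis of fees and token values

The first lemma is the standard analysis of a proportional contest, and KLP use its symmetric form. Proofs of all lemmas are in Appendix A.

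**Lemma 1 (fees).** *In every equilibrium of a fee-neutral mechanism, all users pay the same fee and $P_tF_t=\sigma_t$.*

**Lemma 2 (token values).** *In every equilibrium of a fee-neutral mechanism, $P_tD_t+Q_t\sum_pz^A_{p,t}\le\Pi_t$.*

### 3.2 The savings mechanism

A *savings mechanism* starts with one unit of each token and never alters holdings of $\mathbf A$. In round $t$ it returns $(1+\rho_{p,t})y_{p,t}$ tokens $\mathbf B$ to each player $p$. The rate $\rho_{p,t}\ge0$ depends only on the fees and messages of the other players. The reward

$$R_t=\Big(F_t-\sum_p\rho_{p,t}\,y_{p,t}\Big)^+$$

is shared among validators in proportion to stake, or equally if none stakes. Interest in excess of the fees would be minted, but this will never happen in equilibrium. The mechanism may also pay each user prizes that depend only on her messages and on the other users' fees. Every savings mechanism is fee-neutral.

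**Lemma 3 (idle balances).** *In every equilibrium of a savings mechanism,*

$$P_t\ge\delta(1+\rho_{i,t})\,\mathbb E_tP_{t+1}\quad\text{for every user }i,\tag{3}$$

$$P_t\le\delta\big(1+\max_p\rho_{p,t}\big)\,\mathbb E_tP_{t+1}\quad\text{whenever }F_t<D_t.\tag{4}$$

The *plain* savings mechanism has one constant rate $\rho$, no messages, no prizes, and $D_0=1$.

**Lemma 4 (sufficient conditions).** *Let $P$ be positive, adapted and uniformly bounded, and put $F_t=\sigma_t/P_t$. Suppose that $\rho(1-F_t)<F_t\le1$, and that $P_t\ge\delta(1+\rho)\mathbb E_tP_{t+1}$ with equality whenever $F_t<1$. Then $P$ is an equilibrium price of the plain mechanism.*

**Theorem 1.** *Let $\sigma_{\max}/\sigma_{\min}\le1/(1-\delta)$ and $0\le\rho<r$, and put $\lambda=\delta(1+\rho)$. The plain mechanism has an equilibrium. In every equilibrium nothing is minted, and $P$ is the unique bounded adapted solution of*

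$$V_t=\max\{\sigma_t,\ \lambda\,\mathbb E_tV_{t+1}\}.\tag{5}$$

*If, for some $\eta\in[0,1)$ and all $t$, the first round $\tau_t\ge t$ with $\sigma_{\tau_t}\ge(1-\eta)\sigma_{\max}$ satisfies $\mathbb E_t[\tau_t-t]\le H$, then*

$$(1-\eta)\lambda^H\sigma_{\max}\le P_t\le\sigma_{\max}.$$

*Proof.* Since $\lambda<1$, the right side of (5) is a contraction in the supremum norm. It has a unique bounded fixed point $V$, and $\sigma_t\le V_t\le\sigma_{\max}$.

Consider an equilibrium. Nothing is burned, so $D_t\ge1$, and Lemma 2 shows that $P$ is bounded. If $P_t>\sigma_t$, then $F_t<D_t$ by Lemma 1. Hence (4) gives $P_t\le\max\{\sigma_t,\lambda\mathbb E_tP_{t+1}\}$, and therefore

$$(P_t-V_t)^+\le\lambda\,\mathbb E_t(P_{t+1}-V_{t+1})^+.$$

Iterating gives $P\le V$.

It follows that $F_t\ge\sigma_{\min}/\sigma_{\max}\ge1-\delta$, so $\rho(1-F_t)<r\delta=1-\delta\le F_t$. By induction, fees always cover interest and $D_t=1$. Thus $F_t\le1$, that is, $P_t\ge\sigma_t$. Together with (3), this shows that $P$ solves (5). The same inequalities show that $V$ satisfies the conditions of Lemma 4.

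Finally, $\lambda^tV_t$ is a bounded supermartingale. Optional stopping and Jensen's inequality give $V_t\ge\mathbb E_t[\lambda^{\tau_t-t}\sigma_{\tau_t}]\ge(1-\eta)\lambda^H\sigma_{\max}$. ∎

#### 3.2.1 Main dilemma: exactness or uniqueness

For $\rho<r$, the solution of (5) is constant in time only if the service value is. For $\rho=r$, Lemma 4 shows that *every* martingale with $\sigma_t\le P_t<\sigma_t/(1-\delta)$ is an equilibrium price. Even under a constant service value, irrelevant signals can then move the price across this whole range.

Reacting to observed fee volume is problematic too. A long run of low fees can occur in the stable equilibrium, and a rate change in response would move the price. We therefore react to what users are willing to bet about the indefinite future.

### 3.3 A mechanism that implements stable prices

**Given parameters.** The mechanism knows $r$, $m$, and numbers $\alpha\le1\le\beta$ with $\beta/\alpha<1/(1-\delta)$.

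**System parameters.** Choose a target fee volume $\theta$ and a fund size $\varepsilon$ with

$$\frac{1-\delta}{\alpha}<\theta<\frac1\beta,\qquad 0<\varepsilon<1-\theta\beta.$$

Put $f=\theta\alpha$ and $\bar r=f/(1-f)$. Since $f>1-\delta$, we have $\bar r>r$. Of the unit supply of $\mathbf B$, the players initially hold $1-\varepsilon$. The rest forms a prize fund.

Let $F^p_t$ be $m$ times the average fee paid in round $t$ by the users other than $p$. The *anchored savings mechanism* is the savings mechanism with the following rules.

1. **Bets.** In round $t$, each user $i$ may place one *high bet* and one *low bet*. For each she chooses a deadline $s>t$.
   - The high bet wins if $\langle F^i\rangle_k>\theta-\frac1{t+1}$ for some $k$ with $t<k\le s$.
   - The low bet wins if $\langle F^i\rangle_k<\theta+\frac1{t+1}$ for some such $k$.

2. **Prizes.** At the end of round $s\ge1$, the fund pays each user
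$$w_s\,(2s+\text{wins}-\text{losses}),\qquad w_s=\frac{\varepsilon}{8ms^3},$$
counting her bets with deadline $s$.

3. **Rates.** In round $t$, the rate of player $p$ is
$$\rho_{p,t}=\begin{cases}0&\text{if }F^p_t<f\text{ or no user other than }p\text{ places a high bet},\\ r&\text{otherwise, if some user other than }p\text{ places a low bet},\\ \bar r&\text{otherwise.}\end{cases}$$

A user has at most $2s$ bets with deadline $s$, so her prize lies in $[0,4sw_s]$. All prizes together are at most $\frac\varepsilon2\sum_s s^{-2}<\varepsilon$, and the fund suffices.

Intuitively, an overpriced token keeps fee volume below the target forever. Then nobody places a high bet, interest stops, and holders sell. An underpriced token keeps fee volume above the target, so the rate rises and players buy.

**Theorem 2.** *Let $\beta/\alpha<1/(1-\delta)$ and let the environment be $(\alpha,\beta)$-bounded. A process $P$ is the price of $\mathbf B$ in some equilibrium of the anchored savings mechanism if and only if*

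$$P_t=\frac{\mathbb E_tL}{\theta}\quad\text{for all }t,\ \text{for some random variable }L\text{ with }\underline L\le L\le\overline L.\tag{6}$$

*In every equilibrium, nothing is minted or burned, every rate equals $r$, every validator stakes $1/n$, and the total stake is worth*

$$Q_t\ge\frac{n-1}{n}\,(\Pi_t-P_t).\tag{7}$$

**Corollary 1 (stable prices).** *Under the hypotheses of Theorem 2, equilibria exist. The price of $\mathbf B$ is constant in every equilibrium in each of these cases:*

1. *The environment is deterministic.*
2. *The averages $\langle\sigma\rangle_t$ converge almost surely to a constant $\mu$. The price is then $\mu/\theta$, whatever other signals the players observe.*

This is immediate from (6). By Remark 1, for any $K<(1-\delta)^{-1/2}$ a single mechanism handles all deterministic sequences that vary by a factor of at most $K$, with no lookahead. The second case includes all $(\alpha,\beta)$-bounded stationary ergodic processes and finite irreducible Markov chains.

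The proof of Theorem 2 uses two more lemmas. Let $C=\sigma_{\max}/(1-\delta)$. Let $W_t$ be the event that $\langle F\rangle_k>\theta-\frac1{t+1}$ for some $k>t$, and let $W'_t$ be the event that $\langle F\rangle_k<\theta+\frac1{t+1}$ for some $k>t$.

**Lemma 5.** *In every equilibrium of the anchored savings mechanism:*

1. *$F^p_t=F_t=\sigma_t/P_t$ for all $p$, nothing is minted, $1-\varepsilon\le D_t\le1$, and $\sigma_{\min}\le P_t\le C$.*
2. *On the event $\{\mathbb P_t(W_t)<\sigma_{\min}/(2C)\}$, no user places a high bet in round $t$. If $\mathbb P(W_t)=1$, every user does. The same holds for low bets and $W'_t$.*

The next fact is a form of Hunt's lemma (see Blackwell and Dubins, 1962).

**Lemma 6.** *For uniformly bounded random variables $X_t$,*

$$\liminf_t X_t\le\liminf_t\mathbb E_tX_t\le\limsup_t\mathbb E_tX_t\le\limsup_t X_t .$$

*Proof of Theorem 2.* Appendix A.4 constructs an equilibrium for each price of the form (6). Here we fix an arbitrary equilibrium and prove the remaining claims.

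Put $\underline Z_t=\mathbb E_t\underline L/\theta$ and $\overline Z_t=\mathbb E_t\overline L/\theta$. By (2) and the choice of parameters,

$$\frac{\sigma_t}{1-\varepsilon}<\underline Z_t\le\overline Z_t\le\frac{\sigma_t}{f}.\tag{8}$$

By Lemma 5, this has two consequences:

$$P_t\ge\underline Z_t\ \Rightarrow\ F_t<D_t,\qquad\qquad P_t\le\overline Z_t\ \Rightarrow\ F_t\ge f.\tag{9}$$

Lévy's upward theorem gives $\underline Z_t\to\underline L/\theta$ and $\overline Z_t\to\overline L/\theta$.

**Step 1: high bets are always placed.** Consider the event $G=\{\limsup_t\langle F\rangle_t<\theta\}$. On $G$, the indicator of $W_t$ vanishes for all large $t$. By Lemma 6, $\mathbb P_t(W_t)\to0$ on $G$. By Lemma 5, high bets eventually stop on $G$, and all rates are eventually zero. Then (9) and (4) give

$$P_t\le\max\{\underline Z_t,\ \delta\,\mathbb E_tP_{t+1}\}\qquad\text{for all large }t,\text{ on }G.$$

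Let $P^*=\limsup_tP_t$, which is positive and finite. Lemma 6 with $X_t=P_{t+1}$ yields $P^*\le\max\{\underline L/\theta,\ \delta P^*\}$ on $G$. Thus $P^*\le\underline L/\theta$ there. Since $F_t=\sigma_t/P_t$, we obtain

$$\liminf_t\langle F\rangle_t\ge\underline L/P^*\ge\theta\qquad\text{on }G,$$

contrary to the definition of $G$. So $G$ is null:

$$\limsup_t\langle F\rangle_t\ge\theta.\tag{10}$$

Hence $\mathbb P(W_t)=1$ for every $t$, and every user places a high bet in every round.

**Step 2: low bets are always placed.** Consider $G'=\{\liminf_t\langle F\rangle_t>\theta\}$. As in Step 1, low bets eventually stop on $G'$. In each later round, either $P_t>\overline Z_t$, or $F_t\ge f$ by (9). In the second case every rate is $\bar r$, by Step 1. So (3) gives

$$P_t\ge\min\{\overline Z_t,\ \delta(1+\bar r)\,\mathbb E_tP_{t+1}\}\qquad\text{for all large }t,\text{ on }G'.$$

Let $P_*=\liminf_tP_t>0$. Lemma 6 yields $P_*\ge\min\{\overline L/\theta,\ \delta(1+\bar r)P_*\}$ on $G'$. Since $\delta(1+\bar r)>1$, we get $P_*\ge\overline L/\theta$, and therefore $\limsup_t\langle F\rangle_t\le\theta$ on $G'$. So $G'$ is null:

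$$\liminf_t\langle F\rangle_t\le\theta.\tag{11}$$

Hence every user places a low bet in every round. All rates therefore equal $r$ when $F_t\ge f$, and $0$ otherwise.

**Step 3: an upper bound on the price.** Put $N_t=(P_t-\overline Z_t)^+$. When $N_t>0$, (9) and (4) give $P_t\le\mathbb E_tP_{t+1}$, because no rate exceeds $r$. Since $\overline Z$ is a martingale, $N$ is a bounded submartingale. Let $N_\infty$ be its limit.

On $\{N_\infty>0\}$ the price converges to a limit above $\overline L/\theta$, so $\limsup_t\langle F\rangle_t<\theta$. By (10), this event is null. Hence $N_t\le\mathbb E_tN_\infty=0$, that is, $P_t\le\overline Z_t$ for all $t$. By (9), $F_t\ge f$ always, and every rate equals $r$.

**Step 4: the price is a martingale.** By (3), $P$ is now a bounded supermartingale. Its limit satisfies $0<P_\infty\le\overline L/\theta$. Moreover $\liminf_t\langle F\rangle_t=\underline L/P_\infty$, so (11) gives $P_\infty\ge\underline L/\theta$. Consequently

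$$P_t\ge\mathbb E_tP_\infty\ge\underline Z_t.$$

By (9) and (4), $P_t\le\mathbb E_tP_{t+1}$ in every round. So $P$ is a bounded martingale, and (6) holds with $L=\theta P_\infty$.

**Step 5: stake.** Since $F_t\ge f>1-\delta$,

$$\delta R_t=\delta\big(F_t-r(D_t-F_t)\big)=F_t-(1-\delta)D_t>0.$$

In round $t$ the validators play a proportional contest with prize $\delta R_t\mathbb E_tP_{t+1}=\delta R_tP_t$ and unit cost $c_t=Q_t-\delta\mathbb E_tQ_{t+1}$. We have $c_t>0$, since otherwise a validator with a share below one gains by staking more. Users therefore hold no $\mathbf A$, and the total stake is one. The argument of Lemma 1 shows that stakes are equal and that

$$c_t=\frac{n-1}n\,\delta R_tP_t\ge\frac{n-1}n\big(\sigma_t-(1-\delta)P_t\big).$$

Since $Q$ is positive, $Q_t\ge\mathbb E_t\sum_{k\ge0}\delta^kc_{t+k}$. As $P$ is a martingale, this gives (7). ∎

**Remark 2 (skin in the game).** By Lemma 2, no fee-neutral mechanism supports a stake worth more than $\Pi_t$. Apart from the contest factor $(n-1)/n$, the bound (7) loses only $P_t$. For $\theta$ near $1/\beta$, this is about one round of fees at the highest service value that (2) permits.

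## 4 Limits of stabilization

### 4.1 Permanent shocks

Fix $\alpha\le1\le\beta$. Call an environment *regular* if it is $(\alpha,\beta)$-bounded and $\underline L=\overline L$, and write $L$ for the common value. Call an equilibrium *stable* if $P_t=P_0$ for all $t$.

In a regular environment our price is $\mathbb E_tL/\theta$. Up to its initial level, no other price is compatible with the guarantee of Corollary 1.

**Theorem 3.** *Suppose that a mechanism has only stable equilibria in every regular environment with $L=1$. Then, in every regular environment, all its equilibria satisfy*

$$P_t/P_0=\mathbb E_tL\,/\,\mathbb E_0L .$$

The proof is a standard change of numéraire. The same invariance underlies the failure to identify martingale components from asset prices (Borovička, Hansen and Scheinkman, 2016).

*Proof.* Take an equilibrium in a regular environment, and put $Z_t=\mathbb E_tL$. Define a second environment on the same filtration by

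$$d\tilde{\mathbb P}=\frac{L}{\mathbb EL}\,d\mathbb P,\qquad \tilde S_t=S_t/Z_t.$$

The two measures are equivalent. We have $\tilde\sigma_t\in[\alpha,\beta]$, and $\langle\tilde\sigma\rangle_t\to1$ because $Z_t\to L$. So the new environment is regular with long-run average one.

Divide both prices by $Z_t$. Under any strategy profile the balances are unchanged, since they depend only on actions. By (1), $\tilde U_{p,t}=U_{p,t}/Z_t$, and so

$$\tilde{\mathbb E}\,\tilde U_{p,t}=\mathbb E\,U_{p,t}\,/\,\mathbb EL.$$

The original strategies therefore form an equilibrium of the new environment. By hypothesis its price $P_t/Z_t$ is constant in time. ∎

### 4.2 Large transitory shocks

**Theorem 4.** *If $\beta/\alpha>1/(1-\delta)$, there is a regular environment with $L=1$ in which no fee-neutral mechanism has a stable equilibrium, whatever it mints or burns.*

*Proof.* Choose $T\ge1$ with $(\alpha+\delta^T)/(1-\delta)<\beta$. Let $\mathcal F_0$ be trivial. A fair coin, revealed in round $1$, decides whether $\sigma_1,\dots,\sigma_T$ all equal $\alpha$ or all equal $\beta$. In every other round $\sigma_t=1$.

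The supply $D_1$ depends only on actions in round $0$. In a stable equilibrium, $P_1D_1=P_0D_1$ is therefore the same for both outcomes of the coin. In the high outcome, Lemma 1 gives $P_1D_1\ge P_1F_1=\beta$. In the low outcome, Lemma 2 gives $P_1D_1\le(\alpha+\delta^T)/(1-\delta)<\beta$, a contradiction. ∎

This bound uses the timing of the model, in which news reaches the market before the ledger can react.

### 4.3 A single token

Now let one token serve for fees, stake and savings, with the same notion of equilibrium. All idle balances earn a rate $\rho_t\ge0$, and validators share a reward $R_t\ge0$ in proportion to stake.

Here we allow an oracle. The rate may be any bounded adapted process. The reward may be any bounded adapted process, or the residual $(F_t-\rho_tY_t)^+$, where $Y_t=\sum_py_{p,t}$. Taking $\rho_t=0$ gives the proportional single-token model of KLP.

**Theorem 5.** *Suppose that such a system has a stable equilibrium in which the circulating supply is always one and the total stake is always positive. Then*

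$$1-\delta\le\frac{\sigma_t}{P_0}\le(1-\delta)\,\frac{n}{n-\delta}\qquad\text{for all }t.$$

*Proof.* The proof of Lemma 1 applies, so $F_t=\sigma_t/P_0$. Let $X_t$ be the total stake. Constant supply and market clearing give $F_t=R_t+\rho_tY_t$ and $X_t+Y_t=1-F_t$.

At a stable price, holding one token for a round breaks even exactly when it earns $r$ tokens. Each player can give up her stake and idle balance for one round, so her income is at least $r$ times those holdings. Summing over players gives $F_t\ge r(1-F_t)$.

No user gains from a larger idle balance, so $\rho_t\le r$. Some validator has stake $a\le X_t/n$, and her marginal reward is

$$R_t\,\frac{X_t-a}{X_t^2}\ge\frac{n-1}n\cdot\frac{R_t}{X_t}.$$

This cannot exceed $r$. Hence $F_t\le\frac n{n-1}\,r(1-F_t)$. Solving the two inequalities for $F_t$ proves the claim. ∎

## 5 Conclusions and research directions

Within the range $\beta/\alpha<1/(1-\delta)$, a two-token system needs neither an oracle nor a variable supply to absorb transitory shocks. Savings absorb the changes in demand for the fee token, and the staking token absorbs the changes in revenue. What remains in the price is news about the long-run average, which no oracle-free mechanism with the same guarantee can remove.

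The exact result relies on the model in ways that matter for deployment. The bets assume fixed identities, no collusion, a known risk-free rate, and players who respond to arbitrarily small gains. The ledger must also store all open bets. The plain mechanism uses no bets and needs only a rate below $r$, but it is only approximately stable. Neither mechanism chooses the fiat level of the price.

We leave open the boundary case $\beta/\alpha=1/(1-\delta)$, and whether exact stability can be made resistant to coalitions and false identities.

## A Postponed proofs

A player can change one action in round $t$ on any event in $\mathcal F_t$, keeping all her other holdings, fees and messages. In equilibrium, the conditional expected gain from such a change is therefore nonpositive. We use this repeatedly.

### A.1 Proof of Lemma 1

Fix $t$, and let $h$ be the total fee of the users other than $i$. By fee-neutrality, the fee $u$ of user $i$ enters her utility only through

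$$S_t\,\frac{u}{u+h}-P_tu.$$

Almost surely, her equilibrium fee is at least as good as every rational $u\ge0$.

If $h=0$, any positive fee is beaten by a smaller one, and a zero fee is beaten by a small positive one. So $h>0$, and the objective is smooth and concave. The first-order condition is $S_t(F_t-u_{i,t})/F_t^2\le P_t$, with equality if $u_{i,t}>0$. Thus

$$u_{i,t}=\big(F_t-P_tF_t^2/S_t\big)^+,$$

which does not depend on $i$. Hence $u_{i,t}=F_t/m>0$ and $P_tF_t=\frac{m-1}mS_t$. ∎

### A.2 Proof of Lemma 2

Fix $t$ and $G\in\mathcal F_t$. Let player $p$ deviate on $G$ from round $t$ onward by holding no $\mathbf A$ and no idle $\mathbf B$, with unchanged fees and messages. Balances are nonnegative, so on $G$ her utility in each round $s\ge t$ is at least $S_su_{p,s}/F_s-P_su_{p,s}$. In round $t$ she obtains $P_tz^B_{p,t}+Q_tz^A_{p,t}$ in addition.

By market clearing, the equilibrium utilities in round $s$ sum to $S_s$. Add up the gains through round $T$ from these separate deviations, one for each player. By Lemma 1, the total is at least

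$$\mathbb E\Big[\mathbf 1_G\Big(\delta^t\big(P_tD_t+Q_t\textstyle\sum_pz^A_{p,t}\big)-\sum_{s=t}^T\delta^s\sigma_s\Big)\Big].$$

Each player's gain has a nonpositive limit superior as $T\to\infty$, and so does their sum. Since $G$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Lemma 3

Idle balances affect neither rates nor prizes. A user who holds one more idle token in round $t$ gains $\delta(1+\rho_{i,t})\mathbb E_tP_{t+1}-P_t$, which proves (3).

If $F_t<D_t$, some player has $y_{p,t}>0$. Setting it to zero cannot decrease $R_t$, so she gains at least

$$y_{p,t}\big(P_t-\delta(1+\rho_{p,t})\mathbb E_tP_{t+1}\big).$$

This proves (4). ∎

### A.4 Proof of Lemma 4 and of existence in Theorem 2

**Bets.** A bet affects its owner only through her prize at its deadline. If it is placed in round $t$ with deadline $s$, its value in round $t$ is

$$v_{t,s}=\delta^{s+1-t}w_s\,\mathbb E_t\big[P_{s+1}(2\cdot\mathbf 1_{\rm win}-1)\big].$$

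If the price always lies in $[\sigma_{\min},C]$, then

$$\sigma_{\min}-2C\,\mathbb P_t(\text{loss})\ \le\ \mathbb E_t\big[P_{s+1}(2\cdot\mathbf 1_{\rm win}-1)\big]\ \le\ 2C\,\mathbb P_t(\text{win})-\sigma_{\min}.\tag{12}$$

**The proposed strategies.** In both mechanisms, each user pays $F_t/m$, where $F_t=\sigma_t/P_t$. For Lemma 4, put $D_t=1$.

For Theorem 2, let $P$ satisfy (6) and put $\rho=r$. By (8), $f\le F_t<1-\varepsilon$, and hence $\sigma_{\min}\le P_t\le C$. Since $P_t\to L/\theta$,

$$\liminf_t\langle F\rangle_t=\theta\underline L/L\ \le\ \theta\ \le\ \theta\overline L/L=\limsup_t\langle F\rangle_t.$$

For either kind of bet, the conditional probability of winning therefore tends to one as $s\to\infty$. By (12), $v_{t,s}>0$ for some $s$. Also $v_{t,s}\to0$, so the maximum over $s$ is attained. Let each user place both bets, each with its smallest maximizing deadline.

These choices determine the prizes and hence $D_t\in[1-\varepsilon,1]$. Each player's rate is $r$, even if she deviates. Furthermore $r(D_t-F_t)<\bar r(1-f)=f\le F_t$.

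In both cases we now have $F_t\le D_t$ and $R_t=F_t-\rho(D_t-F_t)>0$. We also have $P_t\ge\delta(1+\rho)\mathbb E_tP_{t+1}$, with equality whenever $F_t<D_t$. Let each user keep $(D_t-F_t)/m$ idle tokens and no $\mathbf A$. Let each validator stake $1/n$ and keep no $\mathbf B$. Both markets clear. Set

$$c_t=\frac{n-1}n\,\delta R_t\,\mathbb E_tP_{t+1},\qquad Q_t=\mathbb E_t\sum_{k\ge0}\delta^kc_{t+k}.$$

Then $Q$ is positive and bounded, and $Q_t-\delta\mathbb E_tQ_{t+1}=c_t$.

**Optimality in one round.** Attribute to each round the discounted proceeds of the actions taken in it. A user choosing $(u,y,a)$ earns

$$\pi_t=\Big[\frac{S_tu}{u+\frac{m-1}mF_t}-P_tu\Big]+y\big[\delta(1+\rho)\mathbb E_tP_{t+1}-P_t\big]-c_ta+(\text{values of her bets}).$$

The first term is concave and stationary at $u=F_t/m$. The proposed action also maximizes each of the other terms.

A validator choosing $(y,a)$ earns

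$$\pi_t=y\big[\delta(1+\rho)\mathbb E_tP_{t+1}-P_t\big]+\frac{a}{a+\frac{n-1}n}\,\delta\,(R_t-\rho y)^+\,\mathbb E_tP_{t+1}-c_ta.$$

For every $a$ this is maximized at $y=0$. It is then concave in $a$ and stationary at $a=1/n$.

**Optimality over all rounds.** Take any deviation and any $T$. Truncate it by holding nothing, paying nothing and placing no bets after round $T$. All later utilities are nonnegative, so the total utility of the truncated strategy is at least the $T$-th partial sum of the original one.

For both the truncated strategy and the proposed strategy, all discounted payments are absolutely summable. Regrouping them expresses total utility as $\sum_t\delta^t\mathbb E\pi_t$ plus a constant. The constant consists of initial wealth and the unconditional parts of the prizes, so it is the same for both. The proposed strategy maximizes every $\pi_t$. Its utility is therefore at least every partial sum of every deviation. ∎

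### A.5 Proof of Lemma 5

Lemma 1 gives $F^p_t=F_t=\sigma_t/P_t$. Suppose that nothing was minted before round $t$, so that $1-\varepsilon\le D_t\le1$. If $F_t<f$, no interest is paid. Otherwise the interest is at most $\bar r(1-F_t)\le\bar r(1-f)=f\le F_t$. By induction, nothing is ever minted.

Since $F_t\le1$, we have $P_t\ge\sigma_{\min}$. For the upper bound, Lemma 2 first shows that $P_t\le C/(1-\varepsilon)$, so the essential supremum $M$ of $P$ over all rounds is finite. If $P_t>C$, then $F_t<1-\delta<f<1-\varepsilon$. All rates are then zero, and (4) gives $P_t\le\delta M$. Hence $M\le\max\{C,\delta M\}$, and so $M\le C$.

For the second part, the winning event of a high bet placed in round $t$ is contained in $W_t$. If $\mathbb P_t(W_t)<\sigma_{\min}/(2C)$, then (12) gives $v_{t,s}<0$ for every $s$. Withdrawing a bet with any given deadline is then profitable, so none is placed.

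If $\mathbb P(W_t)=1$, the winning events increase to an event of probability one as $s\to\infty$. By (12), almost surely $v_{t,s}>0$ for some $s$. For each $s$, the event that a given user places no high bet while $v_{t,s}>0$ is null, since she could profitably add the bet there. So every user places a high bet. The argument for low bets is identical. ∎

### A.6 Proof of Lemma 6

For $t\ge k$ we have $\mathbb E_tX_t\le\mathbb E_t\sup_{s\ge k}X_s$. By Lévy's upward theorem, the right side converges to $\sup_{s\ge k}X_s$ as $t\to\infty$. Letting $k\to\infty$ proves the last inequality. Applying it to $-X_t$ proves the first. ∎
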